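\documentclass[10pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, margin=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}How much can non-uniform sampling lower\\ the volume threshold for random polytopes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the convex hull of random points fills a convex body in $\R^n$ sooner when the points are not uniform. We show that, up to an arbitrarily small fixed loss in relative volume, a log-concave distribution saves at most a polynomial factor in the number of points, and a $\kappa$-concave one at most an exponential factor. For unimodal densities the answer is the iterated logarithm. If $N\geq 2^n$ points with such a density span half of the volume in expectation, then so do $N^{\log^* n+O(1)}$ uniform points. When $N=L^n$ for a large constant $L$, this exponent is optimal up to the additive constant.
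\end{abstract}

\section{Introduction}

Fix a convex body $K$ in $\R^n$ and a probability measure $\mu$ on $K$. For independent random vectors $X_1,X_2,\ldots$ with law $\mu$, put
\[
K_N(\mu)=\conv\{X_1,\ldots,X_N\}.
\]
Writing $|\cdot|$ for volume, we define the volume threshold
\[
N_\mu(K)=\inf\left\{N:\ \E|K_N(\mu)|\geq \tfrac12|K|\right\}.
\]
For the uniform measure $\nu_K$ on $K$ we simply write $N(K)$.

The earliest results on such thresholds already show that the choice of $\mu$ matters. Dyer, F\"uredi and McDiarmid \cite{DFM} proved that the cube has $N(K)=(2.139\ldots+o(1))^n$, whereas $(1.213\ldots+o(1))^n$ random vertices are enough. For the simplex, Frieze, Pegden and Tkocz \cite{FPT} showed that $N(K)$ is exponential. For the Euclidean ball $N(K)=n^{(1/2+o(1))n}$, and here no beta distribution improves the leading exponent (see \cite{Piv,BCGTT}).

Chakraborti, Tkocz and Vritsiou \cite{CTV} obtained bounds for whole classes of symmetric measures supported on $K$. They proved that $N_\mu(K)\geq e^{cn/L_\mu^2}$ for log-concave $\mu$ with isotropic constant $L_\mu$, and that $N_\mu(K)\leq (Cn)^{1/\kappa}$ for $\kappa$-concave $\mu$ with $\kappa>0$. By the theorem of Klartag and Lehec \cite{KL}, $L_\mu$ is bounded. Counterparts for $\E\mu(K_N(\mu))$ were established in \cite{BGP1,BGP2,GT}. Recently, Pafis \cite{Paf} showed that the Cram\'er transform determines, up to polynomial factors, how many uniform points are needed to capture a given point of $K$.

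These results concern one measure at a time, or the extremes over a class, and the extremes are as far apart as $e^{cn}$ and $n^{cn}$. The rearrangement inequality of Paouris and Pivovarov \cite{PP} does compare two measures, but it replaces the body by a ball. Our question is different: \emph{for one and the same body $K$, how much smaller than $N(K)$ can $N_\mu(K)$ be?} We have not found it considered before. If the density of $\mu$ is at most $A/|K|$, rejection sampling limits the gain to a factor of about $A$. We shall assume no bound on the density and restrict only its shape.

For log-concave measures we find that uniform sampling is essentially the best. One might expect the same of every unimodal density, since such a density seems only to draw points away from the boundary. This is false: a unimodal density can turn a super-exponential threshold into an exponential one. We determine the largest possible gain in the exponent up to an additive constant.

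\section{Results}

Throughout, $c$ and $C$ are positive universal constants, which may change from line to line. A probability measure $\mu$ on $\R^n$ is called $\kappa$-concave, where $-\infty\leq\kappa\leq\frac1n$, when
\[
\mu\big((1-t)A+tB\big)\geq\big((1-t)\mu(A)^\kappa+t\mu(B)^\kappa\big)^{1/\kappa}
\]
for all $t\in(0,1)$ and all compact $A,B$ of positive measure. The cases $\kappa=0$ (log-concavity) and $\kappa=-\infty$ are understood as limits. The latter gives the largest class.

Our first result says that in these classes one cannot do much better than uniform sampling. No symmetry is assumed.

\begin{theorem}\label{thm:concave}
Let $\mu$ be a probability measure on a convex body $K$ in $\R^n$ and let $\omega\geq1$. Then
\[
\frac{\E|K_{N'}(\nu_K)|}{|K|}\geq\frac{\E|K_N(\mu)|}{|K|}-\frac1\omega
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu$ is log-concave and $N'\geq C\omega^3n^3N$;
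\item[(b)] $\mu$ is $\kappa$-concave for some $\kappa\in[-\infty,\frac1n]$ and $N'\geq C\omega^3n^32^nN$.
\end{enumerate}
\end{theorem}

For example, by (a) and \cite{DFM}, every log-concave measure on the cube has threshold at least $(2.139\ldots-o(1))^n$. For this body, that is the sharp form of the lower bound from \cite{CTV}.

We call $\mu$ \emph{unimodal} if it has a density $f$ whose level sets $\{f>u\}$, $u>0$, are convex. Every full-dimensional $\kappa$-concave measure is unimodal. Let $\log^*y$ be the number of times the natural logarithm must be applied to $y$ to reach a value at most $1$. The next two theorems are our main results.

\begin{theorem}\label{thm:upper}
Let $\mu$ be a unimodal probability measure on a convex body $K$ in $\R^n$ with $N_\mu(K)<\infty$. Then
\begin{equation}\label{eq:upper1}
N(K)\leq C^n\,N_\mu(K)^{\log^*n}.
\end{equation}
Moreover, if $N_\mu(K)\leq N=L^n$ with $2\leq L\leq n$, then
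\begin{equation}\label{eq:upper2}
N(K)\leq N^{\log^*n-\log^*L+C}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N=L^n$ with $C\leq L\leq n$. There are a symmetric convex body $K$ in $\R^n$ and a symmetric unimodal probability measure $\mu$ with support $K$ such that
\[
N_\mu(K)\leq N\qquad\text{and}\qquad N(K)\geq N^{\log^*n-\log^*L-C}.
\]
\end{theorem}

Thus, among the bodies which some unimodal density fills with $L^n$ points, for a large fixed $L$, the largest uniform threshold is $L^{n(\log^*n+O(1))}$.

\section{Floating bodies and Macbeath regions}

As in \cite{DFM,CTV}, we work with the half-space depth
\[
q_\mu(x)=\inf\{\mu(H):\ H\text{ is a closed half-space},\ x\in H\},
\]
and we write $q_K$ when $\mu=\nu_K$. The function $q_\mu$ vanishes outside $K$, and its superlevel sets, the floating bodies of $\mu$, are convex. The Macbeath region of $x\in K$, translated to the origin, and its relative volume are
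\[
M_K(x)=(K-x)\cap(x-K),\qquad m_K(x)=|M_K(x)|/|K|.
\]
Their use for random polytopes goes back to B\'ar\'any and Larman \cite{BL}. By the symmetry of $M_K(x)$ and the convexity of $K$, respectively,
\begin{equation}\label{eq:mac}
q_K(x)\geq\tfrac12m_K(x)\qquad\text{and}\qquad \sum_ip_iM_K(y_i)\subset M_K\Big(\sum_ip_iy_i\Big)
\end{equation}
for all convex combinations of points $y_i\in K$. If the centroid of $K$ is at the origin, then $-K\subset nK$. Hence for $0<\varepsilon<1$,
\begin{equation}\label{eq:crude}
M_K(x)\supset\frac{\varepsilon}{n}(K\cap-K)\supset\frac{\varepsilon}{n^2}K\qquad\text{for all }x\in\Big(1-\frac\varepsilon n\Big)K,
\end{equation}
and the last set has volume at least $(1-\varepsilon)|K|$.

Let us indicate where $\log^*n$ comes from. A unimodal measure is a mixture of uniform measures on a chain of convex bodies, and a point $x$ of its floating body is an average of deep points of these bodies. For a typical $x$ and a small $\lambda$, a weight of at least $\lambda$ must fall on bodies which are thin in only $O(\lambda n)$ directions. Their contribution to \eqref{eq:mac} controls $|M_K(x)+sK|$ over the whole range $\exp(-\lambda^{-1/2})\leq s\leq\lambda^4$, at the price of one factor $N_\mu(K)$. It takes about $\log^*n$ such ranges to get from a constant to the scale $n^{-2}$, where \eqref{eq:crude} applies.

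Section \ref{sec:aux} contains the lemmas, and the theorems are proved in Section \ref{sec:proofs}.

\section{Auxiliary results}\label{sec:aux}

\subsection{Depth and volume}

For every probability measure $\mu$ on $K$, every $\delta>0$ and every integer $l\geq1$,
\begin{align}
\E|K_N(\mu)|&\leq|\{q_\mu>\delta\}|+N\delta|K|,\label{eq:dfm}\\
\E|K_N(\mu)|&\geq(1-2^{-l})\,|\{q_\mu\geq\delta\}|\qquad\text{if }N\geq4nl/\delta.\label{eq:hlo}
\end{align}
The first bound is from \cite{DFM} and follows from $\p{x\in K_N(\mu)}\leq Nq_\mu(x)$. The second follows, on using $l$ independent batches, from a theorem of Hayakawa, Lyons and Oberhauser \cite{HLO}: for an arbitrary $\mu$, the least $N$ with $\p{x\in K_N(\mu)}\geq\frac12$ is at most $(3n+1)/q_\mu(x)$.

We note two consequences. By \eqref{eq:dfm},
\begin{equation}\label{eq:quarter}
\Big|\Big\{q_\mu>\frac1{4N_\mu(K)}\Big\}\Big|\geq\frac{|K|}4.
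\end{equation}
In the other direction, for the uniform measure we have
\begin{equation}\label{eq:boost}
|\{q_K\geq\delta\}|\geq\tfrac18|K|\quad\Longrightarrow\quad N(K)\leq C^n/\delta.
\end{equation}
Indeed, $q_K^{1/n}$ is concave on $K$ by the Brunn--Minkowski inequality (see also \cite{Paf}). So $q_K\geq6^{-n}\delta$ on $\frac56K+\frac16\{q_K\geq\delta\}$. This set has volume at least $8^{-1/6}|K|>\frac23|K|$, and we apply \eqref{eq:hlo} with $l=2$.

\subsection{Two inequalities for Minkowski sums}

Ruzsa's inequality (\cite{Ruz}, see also \cite[(14)]{FMZ}) states that for convex bodies $A_1,A_2,A_3$ in $\R^n$,
\begin{equation}\label{eq:ruzsa}
|A_1|\,|A_2+A_3|\leq|A_1+A_2|\,|A_1+A_3|.
\end{equation}
Milman and Pajor \cite{MP} proved that $|A|\,|B|\leq|A-B|\,|A\cap B|$ for convex bodies $A,B$ with the same centroid. In particular, if $A$ has centroid $y$ and $\lambda>0$, then
\begin{equation}\label{eq:mp}
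\big|(A-y)\cap\lambda^{-1}(y-A)\big|\geq(1+\lambda)^{-n}|A|.
\end{equation}

\subsection{Log-concave and $\kappa$-concave measures}

By Borell's theorem \cite{Bor}, a $\kappa$-concave measure which is not concentrated on a hyperplane has a density $f$ such that $\Omega=\{f>0\}$ is open and convex and $f^{-1/n}$ is convex on $\Omega$. If the measure is log-concave, then $-\log f$ is convex. The next lemma shows that, in comparing depths at $x$, the supremum of $f$ can be replaced by its value at $x$.

\begin{lemma}\label{lm:pointwise}
Let $|K|=1$ and let $\mu$ be a $\kappa$-concave probability measure on $K$ with density $f$ as above. Put $\Gamma=1$ if $\mu$ is log-concave and $\Gamma=2^n$ otherwise. Then, whenever $q_\mu(x)>0$,
\[
q_\mu(x)\leq \Gamma f(x)\,q_K(x)\Big(n+1+\log\frac1{q_K(x)}\Big).
\]
\end{lemma}

\begin{proof}
Since $q_\mu(x)>0$, the point $x$ lies in $\Omega$, hence in the interior of $K$. Write a half-space attaining $v=q_K(x)$ as $\{g\leq1\}$, where $g$ is affine, $g(x)=1$ and $\min_Kg=0$. Let $F(t)=|K\cap\{g\leq t\}|$. Dilating about a point of $K$ where $g=0$ gives $F(t)\leq t^nv$ for $t\geq1$.

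By the convexity of $f^{-1/n}$, there is an affine $\ell$ with $\ell(x)=1$ and $f^{-1/n}\geq f(x)^{-1/n}\ell$ on $\Omega$. The set $H=\{2\ell\geq1+g\}$ contains $x$ and is a half-space or all of $\R^n$. On $H\cap K$ we have $f\leq2^nf(x)(1+g)^{-n}$. The case $\Gamma=2^n$ follows from $q_\mu(x)\leq\mu(H)$ and
\[
\int_K(1+g)^{-n}\leq\int_0^1F(s^{-1/n})\,\dd s\leq\int_0^1\min\Big\{1,\frac vs\Big\}\dd s=v\Big(1+\log\frac1v\Big).
\]

Suppose now that $\mu$ is log-concave. Let $\theta=F'(1)/F(1)$, so that $0<\theta\leq n$. Since $F$ is log-concave, $F(t)\leq ve^{\theta(t-1)}$ for all $t$. Take an affine $\ell$ with $\ell(x)=0$ and $f\leq f(x)e^{-\ell}$. Using $H=\{\ell\geq\theta(g-1)\}$, we get
\[
\frac{q_\mu(x)}{f(x)}\leq\int_Ke^{-\theta(g-1)}\leq\int_0^{e^\theta}\min\Big\{1,\frac vs\Big\}\dd s=v\Big(\theta+1+\log\frac1v\Big).\qedhere
\]
\end{proof}

The last estimate of the integral is a rough form of the comparison between $q_K$ and the Cram\'er transform, which is given in sharp form in \cite{Paf}.

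\subsection{Unimodal measures}\label{sec:unimodal}

In this subsection $K$ has volume $1$ and centroid $0$, and $\mu$ is a unimodal probability measure on $K$ with density $f$. Let $\mathcal T$ consist of the closures of those sets $\{f>u\}$, $u>0$, which have positive volume. This is a family of convex bodies in $K$, totally ordered by inclusion, and $\mu$ is a mixture of the measures $\nu_T$, $T\in\mathcal T$.

We first represent deep points by centroids of caps. For a single body this idea is familiar from Ulam floating bodies (see \cite{HSW}).

\begin{lemma}\label{lm:centroids}
If $q_\mu(x)>\delta>0$, then $x$ is a finite convex combination $\sum_ip_iy_i$ in which each $y_i$ is the centroid of a convex body $A_i\subset T_i$, where $T_i\in\mathcal T$ and $|A_i|\geq\delta|T_i|$.
\end{lemma}

\begin{proof}
Let $S$ be the set of all such centroids. If $x\notin\conv S$, some closed half-space $H$ contains $x$ and has no point of $S$ in its interior. As $\mu(H)>\delta$, there is $T\in\mathcal T$ with $|T\cap H|>\delta|T|$. The centroid of $T\cap H$ then lies both in $S$ and in the interior of $H$, a contradiction.
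\end{proof}

When $\mu=\nu_K$, inequality \eqref{eq:mp} with $\lambda=1$ gives $m_K(y_i)\geq2^{-n}\delta$. By \eqref{eq:mac} and the Brunn--Minkowski inequality, we conclude that for every convex body,
\begin{equation}\label{eq:q-m}
q_K(x)\leq2^nm_K(x),\qquad x\in K.
\end{equation}

For $0<\lambda<1$, call $T\in\mathcal T$ \emph{$\lambda$-large} if $|(1-\lambda)T+\lambda K|\geq\lambda$. Let $E_\lambda$ be the union of the sets $(1-\lambda)T+\lambda K$ over all $T\in\mathcal T$ which are not $\lambda$-large. These are nested convex sets, so
\begin{equation}\label{eq:E}
|E_\lambda|\leq\lambda.
\end{equation}
A $\lambda$-large body may have arbitrarily small volume. The next lemma says that it nevertheless behaves as if it were thin in at most $4\lambda n$ directions.

\begin{lemma}\label{lm:large}
If $n^{-1/2}\leq\lambda<1$ and $T$ is $\lambda$-large, then $|T+sK|\geq s^{4\lambda n}$ for $0<s\leq\lambda$.
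\end{lemma}

\begin{proof}
The volume $|T+sK|$ is a polynomial in $s$ with nonnegative coefficients, so $\varphi(t)=\log|T+e^tK|$ is convex. We have $|T+\lambda K|\geq\lambda$ and $|T+e\lambda K|\leq(1+e\lambda)^n$. Since $\log\frac1\lambda\leq\frac1\lambda\leq\lambda n$, this gives
\[
\varphi(1+\log\lambda)-\varphi(\log\lambda)\leq e\lambda n+\log\tfrac1\lambda\leq4\lambda n.
\]
Thus $\varphi'\leq4\lambda n$ to the left of $\log\lambda$. As $4\lambda n\geq1$, we obtain $|T+sK|\geq\lambda(s/\lambda)^{4\lambda n}\geq s^{4\lambda n}$.
\end{proof}

We can now prove the main step, which passes from one scale to an exponentially smaller one and loses the factor $\delta$ only once.

\begin{lemma}\label{lm:step}
Let $2\leq a\leq n^{1/4}$. Suppose that $q_\mu(x)>\delta>0$ and $x\notin E_{a^{-2}}$. Then $M=M_K(x)$ satisfies
\[
|M+a^{-8}K|\leq\delta^{-1}e^{13n/a}\,|M+e^{-a}K|.
\]
\end{lemma}

\begin{proof}
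Put $\lambda=a^{-2}$ and $\varepsilon=e^{-a}\leq\lambda$. Write $x=\sum p_iy_i$ as in Lemma \ref{lm:centroids}. Let $I$ be the set of $i$ for which $T_i$ is $\lambda$-large, and let $w=\sum_{i\in I}p_i$. We have $w>\lambda$. Otherwise, with $T$ the largest of the bodies $T_i$, $i\notin I$, we would get
\[
x\in(1-w)T+wK\subset(1-\lambda)T+\lambda K\subset E_\lambda.
\]

For $i\in I$, let $Q_i=(A_i-y_i)\cap\lambda^{-1}(y_i-A_i)$. Then $0\in Q_i\subset T_i-y_i$ and $\lambda Q_i\subset M_K(y_i)$. By \eqref{eq:mp}, $|Q_i|\geq\delta(1+\lambda)^{-n}|T_i|$. Ruzsa's inequality yields
\[
|Q_i|\,|\lambda^{-1}T_i+\varepsilon K|\leq|Q_i+\lambda^{-1}T_i|\,|Q_i+\varepsilon K|\leq(1+\lambda^{-1})^n|T_i|\,|Q_i+\varepsilon K|.
\]
By Lemma \ref{lm:large}, $|T_i+\lambda\varepsilon K|\geq\varepsilon^{8\lambda n}=e^{-8n/a}$. Therefore
\[
|Q_i+\varepsilon K|\geq\delta(1+\lambda)^{-2n}|T_i+\lambda\varepsilon K|\geq\delta e^{-10n/a}.
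\]

Now set $Q=\sum_{i\in I}\frac{p_i}wQ_i$ and $D=Q+\varepsilon K$. By the Brunn--Minkowski inequality, $|D|\geq\delta e^{-10n/a}$. Moreover, $D$ lies in a translate of $(1+\lambda)K$. Since $w>\lambda$, \eqref{eq:mac} gives $\lambda^2Q\subset\sum_{i\in I}p_i\lambda Q_i\subset M$, and so
\[
M+\lambda^3D\subset(1+\lambda)(M+\varepsilon K).
\]
A second application of \eqref{eq:ruzsa} gives
\begin{align*}
|\lambda^3D|\,|M+\lambda^4K|&\leq|M+\lambda^3D|\,|\lambda^3D+\lambda^4K|\\
&\leq(1+\lambda)^n|M+\varepsilon K|\cdot\lambda^{3n}(1+2\lambda)^n.
\end{align*}
It remains to divide by $\lambda^{3n}|D|$.
\end{proof}

\subsection{Sums of products of balls}\label{sec:bodies}

Let $k_0,\ldots,k_r$ be positive integers with sum $n$, let $d_j$ be a divisor of $k_j$, and put $\eta_j=k_j/n$. We split the coordinates into \emph{groups} $0,\ldots,r$ of sizes $k_j$, and group $j$ into \emph{cells} of size $d_j$. The part of a vector $x$ in group $j$ is denoted by $x_j$, and its part in a cell $b$ by $x_b$. Let $S_j=(B_2^{d_j})^{k_j/d_j}$ be the product of the Euclidean unit balls of the cells in group $j$. We consider the unit ball $K$ of the norm
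\begin{equation}\label{eq:body}
\|x\|_K=\sum_{j=0}^r\|x_j\|_{S_j}.\qquad\text{Its volume is}\quad|K|=\frac1{n!}\prod_{j=0}^rk_j!\,|S_j|.
\end{equation}

Let $X$ be uniform on $K$, and let $Y_j$ be uniform on $S_j$. Polar integration in each group shows that $(\|X_0\|_{S_0},\ldots,\|X_r\|_{S_r},1-\|X\|_K)$ has the Dirichlet distribution with parameters $(k_0,\ldots,k_r,1)$. This vector is independent of the directions $X_j/\|X_j\|_{S_j}$, which are distributed as $Y_j/\|Y_j\|_{S_j}$. Put
\begin{equation}\label{eq:tu}
t_j=\frac{\|X_j\|_{S_j}}{\|X\|_K},\qquad u_j=\frac{X_j}{t_j}\in S_j,\qquad\rho_b=1-\|u_b\|_2.
\end{equation}
The density of $u_j$ with respect to $\nu_{S_j}$ is $\eta_j^{-1}\|\cdot\|_{S_j}^{n-k_j}\leq\eta_j^{-1}$. Hence, for a cell $b$ in group $j$ and $s>0$,
\begin{equation}\label{eq:laws}
\E t_j=\eta_j,\qquad\operatorname{Var}t_j\leq\frac{\eta_j}n,\qquad\p{\rho_b\leq s}\leq\frac{d_js}{\eta_j}.
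\end{equation}

For uniform sampling, the costs of the groups multiply.

\begin{lemma}\label{lm:uniform}
The body \eqref{eq:body} satisfies $N(K)\geq c^n\prod_{j=0}^rd_j^{k_j/2}$.
\end{lemma}

\begin{proof}
Let $R_j=\|X_j\|_{S_j}+1-\|X\|_K$. If $v\in M_K(X)$, the numbers $\|X_j+v_j\|_{S_j}+\|X_j-v_j\|_{S_j}$ add up to at most $2$, and the $j$th of them is at least $2\|X_j\|_{S_j}$. So the $j$th is at most $2R_j$. For each cell $b$ in group $j$ we get
\[
\|X_b+v_b\|_2+\|X_b-v_b\|_2\leq2R_j.
\]
This places $v_b$ in an ellipsoid with one semi-axis $R_j$ and $d_j-1$ semi-axes $h_b=(R_j^2-\|X_b\|_2^2)^{1/2}$. As $n!/\prod k_j!\leq\prod\eta_j^{-k_j}$, it follows that
\begin{equation}\label{eq:amgm}
m_K(X)\prod_jd_j^{k_j/2}\leq\prod_j\ \prod_{b\text{ in group }j}\frac{\sqrt{d_j}R_j}{\eta_j}\Big(\frac{\sqrt{d_j}h_b}{\eta_j}\Big)^{d_j-1}.
\end{equation}

We have $\E R_j=\frac{k_j+1}{n+1}\leq2\eta_j$ and
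\[
\E(R_j-\|X_b\|_2)\leq\frac1n+\eta_j\,\E(1-\|Y_b\|_2)\leq\frac{2\eta_j}{d_j}.
\]
Since $\sqrt{d_j}h_b\leq R_j+\frac12d_j(R_j-\|X_b\|_2)$, we get $\E\sqrt{d_j}h_b\leq3\eta_j$. The right side of \eqref{eq:amgm} is thus a product of $n$ factors whose means add up to at most $5n$. By the AM--GM inequality,
\[
\E\,m_K(X)^{1/n}\leq5\prod_jd_j^{-\eta_j/2}.
\]
On the other hand, \eqref{eq:quarter} and \eqref{eq:q-m} give $\E\,m_K(X)^{1/n}\geq\frac18(4N(K))^{-1/n}$.
\end{proof}

Finally, we record that if $\|u\|_2=1-\rho$ with $0<\rho\leq1$, then
\begin{equation}\label{eq:ball}
m_{B_2^d}(u)\geq\max\big\{\rho^d,\ 4^{-d}\rho^{(d+1)/2}\big\}.
\end{equation}
Indeed, $M_{B_2^d}(u)$ contains $\rho B_2^d$. It also contains the ellipsoid with semi-axis $\rho/4$ along $u$ and all other semi-axes $\sqrt\rho/2$, because for $v$ in this ellipsoid $\|u\pm v\|_2^2\leq1-\rho+\frac\rho2+\frac\rho4$.

\section{Proofs}\label{sec:proofs}

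By affine invariance, in the first two proofs we assume that $K$ has volume $1$ and centroid $0$.

\subsection{Proof of Theorem \ref{thm:concave}}

If $\mu$ is concentrated on a hyperplane, there is nothing to prove. Otherwise let $f$ and $\Gamma$ be as in Lemma \ref{lm:pointwise}, let $\varepsilon=\frac1{4\omega}$, and consider
\[
G=\Big\{x\in\Big(1-\frac\varepsilon n\Big)K:\ q_\mu(x)>\frac\varepsilon N,\ \ f(x)\leq\frac1\varepsilon\Big\}.
\]
By \eqref{eq:dfm} and Markov's inequality, $|G|\geq\E|K_N(\mu)|-3\varepsilon$. For $x\in G$, \eqref{eq:mac} and \eqref{eq:crude} give $q_K(x)\geq\frac12(\varepsilon/n^2)^n$, so
\[
n+1+\log\frac1{q_K(x)}\leq Cn^2\varepsilon^{-1/2}.
\]
Lemma \ref{lm:pointwise} now shows that $q_K\geq c\varepsilon^{5/2}/(\Gamma n^2N)$ on $G$. Apply \eqref{eq:hlo} with $l=\lceil\log_2\frac1\varepsilon\rceil\leq C\varepsilon^{-1/2}$. For $N'\geq C\omega^3n^3\Gamma N$ we obtain
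\[
\E|K_{N'}(\nu_K)|\geq(1-\varepsilon)|G|\geq\E|K_N(\mu)|-4\varepsilon.\eqno\square
\]

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $a\geq64$ and define $a_1=a$, $a_{j+1}=e^{a_j/8}$. Then $a_{j+1}\geq2a_j$, so $\sum_j1/a_j\leq\frac1{32}$. Let $r\geq0$ be the number of $j$ with $a_j\leq n^{1/4}$. We claim that
\begin{equation}\label{eq:general}
N(K)\leq(Ca^8)^n\,N_\mu(K)^r.
\end{equation}

Put $\delta=1/(4N_\mu(K))$. Let $G$ be the set of $x\in(1-\frac1{16n})K$ which satisfy $q_\mu(x)>\delta$ and belong to none of the sets $E_{a_j^{-2}}$, $j\leq r$. By \eqref{eq:quarter} and \eqref{eq:E}, $|G|\geq\frac14-\frac1{16}-\frac1{32}>\frac18$.

Let $x\in G$ and $M=M_K(x)$. Since $e^{-a_j}=a_{j+1}^{-8}$, we may apply Lemma \ref{lm:step} with $a_1,\ldots,a_r$ in turn, which gives
\[
a^{-8n}\leq|M+a_1^{-8}K|\leq\delta^{-r}e^n\,|M+a_{r+1}^{-8}K|.
\]
By \eqref{eq:crude}, $a_{r+1}^{-8}K\subset n^{-2}K\subset16M$, so the last volume is at most $17^n|M|$. Thus $q_K\geq\frac12(17ea^8)^{-n}\delta^r$ on $G$. As $r\leq n$, \eqref{eq:general} follows from \eqref{eq:boost}.

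It remains to bound $r$. The numbers $b_j=a_j/16\geq4$ satisfy $b_{j+1}=e^{2b_j}/16\geq e^{b_j}$. Hence, if $r\geq1$,
\[
\log^*n\geq\log^*b_r\geq r-1+\log^*(a/16).
\]
For $a=64$ we get $r\leq\log^*n$, which proves \eqref{eq:upper1}. For $a=32L$ we get $r\leq\log^*n-\log^*L+1$. Since $L\geq2$, the factor $(Ca^8)^n$ is then at most $N^C$, which proves \eqref{eq:upper2}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

We use a body of the form \eqref{eq:body} in which each of the groups $1,\ldots,r$ has cost $d_j^{k_j/2}$ slightly below $N$. By Lemma \ref{lm:uniform}, uniform sampling pays the product of these costs. We shall see that sampling from a chain of sections pays roughly their maximum.

\medskip\noindent\emph{Step 1. The parameters.}
Let $s_1$ be a sufficiently small universal constant. Once it is fixed, we take $L$, and hence $n$, larger than a suitable universal constant. Put $d_0=1$ and
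\[
d_j=\big\lfloor L^{2(1-2^{-j})/s_j^2}\big\rfloor,\qquad s_{j+1}=d_j^{-3},\qquad j\geq1.
\]
For $j\geq1$ we have $d_j\geq\max\{L,16,1/s_j\}$. Consequently $s_{j+1}\leq s_j^3$, $s_j\leq s_1^j$ and $d_j\geq2d_{j-1}$.

Let $r$ be the number of $j\geq1$ with $d_j\leq n^{1/24}$. In particular $2^r\leq n^{1/24}$. We have $d_1^8\leq L^C$ and $d_{r+1}^8>n^{1/3}$, while $d_{j+1}^8\leq L^{16d_j^6}\leq\exp(d_j^8)$ for $j\geq1$. Therefore
\begin{equation}\label{eq:r}
r\geq\log^*n-\log^*L-C.
\end{equation}
If $r=0$, the required lower bound on $N(K)$ is trivial, and by \cite{DFM} the cube with its uniform measure will do. So assume $r\geq1$.

For $1\leq j\leq r$ we have $s_j\geq s_{r+1}\geq n^{-1/8}$, so $d_j\leq s_j^4n$. Let $k_j$ be the largest multiple of $d_j$ not exceeding $s_j^2n$. Then $(1-s_j^2)s_j^2\leq\eta_j\leq s_j^2$, and since $2s_j^2\leq2^{-j}$,
\begin{equation}\label{eq:cost}
N^{1-2\cdot2^{-j}}\leq d_j^{k_j/2}\leq N^{1-2^{-j}},\qquad1\leq j\leq r.
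\end{equation}
Let $k_0=n-k_1-\dots-k_r\geq n/2$, and let $K$ be the body \eqref{eq:body}. Lemma \ref{lm:uniform} gives $N(K)\geq c^nN^{r-2}\geq N^{r-3}$. By \eqref{eq:r}, this is the second assertion of the theorem.

For $0\leq j\leq r$, consider the section
\[
T_j=\{x\in K:\ x_i=0\text{ for all }i>j\},
\]
of dimension $n_j=k_0+\dots+k_j$. Volumes and Macbeath regions in $T_j$ are taken in its linear span. Let $\mu_0$ be the average of the uniform measures on $T_0,\ldots,T_r$. We first show that $\mu_0$ fills $K$, and thicken the sections at the end.

\medskip\noindent\emph{Step 2. Splitting a point.}
Let $X$ be uniform on $K$, with $t_i,u_b,\rho_b$ as in \eqref{eq:tu}. We shall write $X=\sum_jp_jz^{(j)}$ with $z^{(j)}\in T_j$, in such a way that $z^{(j)}$ typically vanishes in most cells of the groups before $j$. For $0\leq i\leq j\leq r$ put
\[
\pi_{j,i}=\begin{cases}s_j,&i<j,\\ 1-\sum_{i<l\leq r}s_l,&i=j,\end{cases}
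\qquad p_j=\sum_{i\leq j}\pi_{j,i}t_i,\qquad\tau_{j,i}=\frac{\pi_{j,i}t_i}{p_j}.
\]
Then $\pi_{i,i}\geq\frac12$ and $\sum_{j\geq i}\pi_{j,i}=\sum_jp_j=\sum_{i\leq j}\tau_{j,i}=1$. For a cell $b$ in group $i$, define
\[
w_{j,b}=\1_{\{\rho_b\leq8s_j\}}u_b\quad(i<j\leq r),\qquad w_{i,b}=(1+\theta_b)u_b,
\]
where
\[
\theta_b=\frac1{\pi_{i,i}}\sum_{i<j\leq r}s_j\1_{\{\rho_b>8s_j\}}.
\]
This choice ensures that $\sum_{j\geq i}\pi_{j,i}w_{j,b}=u_b$. Since $s_{j+1}\leq s_j/2$, we have $\theta_b\leq\rho_b/2$, and hence
\begin{equation}\label{eq:own}
1-\|w_{i,b}\|_2\geq\rho_b/2.
\end{equation}

Let $z^{(j)}$ be equal to $\tau_{j,i}w_{j,b}$ in each cell $b$ of each group $i\leq j$, and to $0$ in the later groups. Then $X=\sum_jp_jz^{(j)}$. Moreover, $z^{(j)}$ lies in the product $\prod_{i\leq j}\tau_{j,i}S_i$, which is contained in $T_j$. The Macbeath region in a product is the product of the Macbeath regions, so
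\begin{equation}\label{eq:product}
m_{T_j}(z^{(j)})\geq V_j\prod_{i\leq j}\ \prod_{b\text{ in group }i}m_{B_2^{d_i}}(w_{j,b}),\qquad V_j=n_j!\prod_{i\leq j}\frac{\tau_{j,i}^{k_i}}{k_i!}.
\end{equation}

\medskip\noindent\emph{Step 3. The depth of the pieces.}
We estimate in turn $V_j$, the factors with $i<j$, and the factors with $i=j$. The constants in this step do not depend on $s_1$.

Let $\mathcal A$ be the event that $|t_i-\eta_i|\leq n^{-1/8}\eta_i$ for all $i$. Since every $k_i\geq\frac12n^{3/4}$, Chebyshev's inequality and \eqref{eq:laws} give $\p{\mathcal A^c}\leq2(r+1)n^{-1/2}\leq\frac1{20}$. Clearly $V_0=1$. On $\mathcal A$, for $j\geq1$ we have $p_j\leq s_j+t_j\leq s_j(1+2s_j)$. As $\pi_{j,i}\geq s_j$, this gives
\[
\tau_{j,i}\geq\eta_i\frac{1-s_j}{1+2s_j}\geq\eta_ie^{-4s_j},\qquad i\leq j.
\]
Using $(k/e)^k\leq k!\leq ek(k/e)^k$, we obtain on $\mathcal A$
\[
V_j\geq e^{-4s_jn}\Big(\frac{n_j}n\Big)^{n_j}(en)^{-r-1}\geq e^{-6s_jn}.
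\]
Here we used $(n/n_j)^{n_j}\leq e^{n-n_j}\leq e^{s_jn}$ and $(r+1)\log(en)\leq n^{7/8}\leq s_jn$.

Next, let $b$ be a cell in a group $i<j$. By \eqref{eq:ball},
\[
-\log m_{B_2^{d_i}}(w_{j,b})\leq d_i\1_{\{\rho_b\leq8s_j\}}\log\frac1{\rho_b}.
\]
By \eqref{eq:laws}, $\E\,\1_{\{\rho_b\leq s\}}\log\frac1{\rho_b}\leq\frac{d_i}{\eta_i}s\log\frac es$ for $0<s\leq1$. Also $\sum_{i<j}d_i\leq2d_{j-1}\leq2s_j^{-1/3}$. So the total contribution of these cells has mean at most
\[
8s_j\log\Big(\frac e{8s_j}\Big)\,n\sum_{i<j}d_i\leq Cn\sqrt{s_j}.
\]

Finally, let $b$ be a cell in group $j$. By \eqref{eq:ball} and \eqref{eq:own},
\[
m_{B_2^{d_j}}(w_{j,b})\geq8^{-d_j}\rho_b^{(d_j+1)/2}\geq d_j^{-d_j/2}\Big(\frac{\min\{1,d_j\rho_b\}}{16}\Big)^{d_j}.
\]
By \eqref{eq:laws}, $-\E\log\min\{1,d_j\rho_b\}\leq1+\log\frac1{\eta_j}$. Thus these cells contribute to $-\log m_{T_j}(z^{(j)})$ at most $\frac{k_j}2\log d_j$ plus a nonnegative term of mean at most $n\eta_j(4+\log\frac1{\eta_j})$. This mean is at most $5n$ for $j=0$, and at most $Cns_j$ for $j\geq1$.

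Inserting these estimates and \eqref{eq:cost} into \eqref{eq:product}, we see that on $\mathcal A$,
\[
-\log m_{T_j}(z^{(j)})\leq(1-2^{-j})\log N+Z_j,\qquad0\leq j\leq r,
\]
where $Z_j\geq0$, $\E Z_0\leq5n$, and $\E Z_j\leq Cn\sqrt{s_j}$ for $j\geq1$. By Markov's inequality, $\p{Z_0>100n}\leq\frac1{20}$ and, for small $s_1$,
\[
\sum_{j=1}^r\p{Z_j>2^{-j-1}n}\leq C\sum_{j\geq1}2^js_1^{j/2}\leq\frac1{20}.
\]
We may assume $\log L\geq101$. Then, with probability at least $\frac34$,
\begin{equation}\label{eq:deep}
m_{T_j}(z^{(j)})\geq N^{-1}\exp(2^{-r-1}n)\qquad\text{for all }0\leq j\leq r.
\end{equation}

\medskip\noindent\emph{Step 4. Conclusion.}
A closed half-space containing $z^{(j)}$ contains at least half of $z^{(j)}+M_{T_j}(z^{(j)})$. The floating bodies of $\mu_0$ are convex, so \eqref{eq:deep} implies
\[
q_{\mu_0}(X)\geq\min_jq_{\mu_0}(z^{(j)})\geq\frac{\exp(2^{-r-1}n)}{2(r+1)N}\geq\frac{8n}{\lfloor N\rfloor},
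\]
where we used $2^r\leq n^{1/24}$ and that $n$ is large. By \eqref{eq:hlo} with $l=2$,
\[
\E|K_{\lfloor N\rfloor}(\mu_0)|\geq\tfrac9{16}|K|.
\]

For small $\varepsilon>0$, let $T_j^\varepsilon=\{x\in K:\ \|x_i\|_{S_i}\leq\varepsilon\text{ for all }i>j\}$. These are symmetric convex bodies with $T_0^\varepsilon\subset\dots\subset T_r^\varepsilon=K$. The average $\mu_\varepsilon$ of their uniform measures is therefore symmetric and unimodal, with support $K$. Since
\[
(1-r\varepsilon)T_j\times\prod_{i>j}\varepsilon S_i\subset T_j^\varepsilon\subset T_j\times\prod_{i>j}\varepsilon S_i,
\]
the measures $\mu_\varepsilon$ converge weakly to $\mu_0$ as $\varepsilon\to0$. The volume of the convex hull of $\lfloor N\rfloor$ points of $K$ is a bounded continuous function of these points. Hence $N_{\mu_\varepsilon}(K)\leq N$ for small $\varepsilon$. \hfill$\square$

\section{Final remarks}

\begin{remark}
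For $n\geq3$, the choice $a=64\log n$ in \eqref{eq:general} gives $r\leq1$. So every unimodal $\mu$ satisfies
\[
N(K)\leq(C\log n)^{8n}N_\mu(K).
\]
In particular, when $N(K)\geq n^{cn}$ for a fixed $c>0$, we have $N_\mu(K)\geq N(K)^{1-o(1)}$, and unimodal sampling does not improve the leading exponent.
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} fails for mixtures of uniform measures on convex sets which are not nested. Let $n=d^2$ and take in \eqref{eq:body} $d$ groups, each consisting of one cell of size $d$. By Lemma \ref{lm:uniform}, $N(K)\geq(cn)^{n/4}$. Let $\mu$ be the average of the uniform measures on the $d$ balls $S_j$, each in its coordinate subspace. Every $x$ with $\|x\|_K\leq1-\frac1{4n}$ is a convex combination of points of the balls $(1-\frac1{4n})S_j$, so $q_\mu(x)\geq(4n)^{-d}/(2d)$ by \eqref{eq:ball}. By \eqref{eq:hlo}, $N_\mu(K)\leq e^{C\sqrt n\log n}$ for $d\geq2$.
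\end{remark}

\begin{remark}
We do not know whether an exponential factor is needed in Theorem \ref{thm:concave}(b). Nor do we know whether the exponential lower bound of \cite{CTV} extends to all unimodal measures. If it does, then \eqref{eq:upper1} takes the form $N(K)\leq N_\mu(K)^{\log^*n+C}$, with no restriction on the size of $N_\mu(K)$.
\end{remark}

\end{document}
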